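# A short proof of exponential convergence of adaptive importance sampling for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baggerly, Cox and Picard proved that adaptive importance sampling for a Markov chain with scoring converges exponentially fast on a general state space. We give a short, elementary proof under their assumptions. The squared error, truncated at a high level, contracts in mean in a single iteration, whatever the current estimate. The argument also shows that any prescribed exponential rate is attained with enough replications.

*Keywords:* Adaptive importance sampling; learning algorithms; Monte Carlo simulation; zero-variance kernel

AMS Subject Classification: Primary 65C05

## 1. Introduction

The aim of this paper is to simplify the proof of the exponential convergence theorem of Baggerly, Cox and Picard (2000). The theorem concerns the expected total score of a transient Markov chain, such as the energy that a particle deposits before it is absorbed. If this expectation were known for every initial state, one could build an importance sampling scheme with zero variance. The learning algorithm builds the scheme from an estimate instead, simulates it to get a new estimate, and repeats.

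Booth (1985) observed exponential convergence numerically. It was proved for finite state spaces by Kollman (1993) and Kollman *et al.* (1999), and for general state spaces by Baggerly *et al.* (2000). Desai and Glynn (2001) discuss the obstacles to deriving such results from general Markov chain theory.

The closest work, and the simplest earlier proof known to us, is Meester (2018), who allows discounted scores and assumes a Lipschitz estimator. He bounds the variance near the solution by a pathwise argument. Then, in a variant of a theorem of Desai (2001), he shows that the squared error truncated at a *low* level contracts over *two* iterations. Like Baggerly *et al.*, he reaches a neighborhood of the solution through weak continuity of the law of the weighted score, Dini's theorem, uniform integrability, and a uniform law of large numbers. He remarks that the use of two iterations seems inevitable.

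We keep Meester's device of truncating the squared error and make two changes. First, we truncate at a *high* level. One iteration then contracts from every estimate, so no recurrence argument, martingale convergence theorem, or separate treatment of even and odd iterations is needed. Second, we write the weighted score as a series of bounded terms whose absolute means decay geometrically. This series gives both the local variance bound and the required uniform convergence of averages, in a few lines each. The whole argument through weak continuity drops out.

Section 2 fixes notation, and Section 3 lists the assumptions and their immediate consequences. The theorem and its proof are in Section 4. Section 5 explains the choice of truncation by an example, and Section 6 contains final comments. No result from the works cited is assumed.

## 2. Notation and definitions

### 2.1. Basic definitions

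Let $\langle X_t : t\ge0\rangle$ be a Markov chain with kernel $P$ on $\bar E=E\cup\{\Delta\}$, where $E$ is a measurable space and $\Delta$ is absorbing. Put $\tau=\inf\{t:X_t=\Delta\}$. Let $\mathcal B$ be the space of bounded measurable functions on $\bar E$ that vanish at $\Delta$, with the supremum norm $\|\cdot\|$. For $h\in\mathcal B$ write $Ph(x)=\int_E P(x,\mathrm dy)h(y)$.

A transition from $x\in E$ to $y\in\bar E$ earns a measurable score $s(x,y)\ge0$. With $\bar s(x)=\int_{\bar E}P(x,\mathrm dy)s(x,y)$, the expected total score from $x$ is

$$\mu(x)=\mathrm E_{x,P}\Big[\sum_{t=1}^{\tau}s(X_{t-1},X_t)\Big]=\sum_{t\ge0}P^t\bar s(x).\tag{1}$$

In particular, $\mu=\bar s+P\mu$.

### 2.2. Adaptive importance sampling

An estimate $\nu$ of $\mu$ determines the *approximate zero-variance* (AZV) kernel

$$Q_\nu(x,\mathrm dy)=P(x,\mathrm dy)\,\frac{s(x,y)+\nu(y)}{\zeta_\nu(x)},\qquad \zeta_\nu=\bar s+P\nu,\tag{2}$$

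for $x\in E$, with $\Delta$ again absorbing. We write $\mathrm P_{x,\nu}$ and $\mathrm E_{x,\nu}$ for this chain started at $x$. Its likelihood ratios are $L_0=1$ and

$$L_{t+1}=L_t\,\frac{\zeta_\nu(X_t)}{s(X_t,X_{t+1})+\nu(X_{t+1})},\qquad t<\tau.\tag{3}$$

The denominators are almost surely positive, by (2). The total weighted score and its variance are

$$Y=\sum_{t=1}^{\tau}s(X_{t-1},X_t)L_t,\qquad v_\nu(x)=\mathrm{var}_{x,\nu}[Y].$$

## 3. Statement of assumptions

### 3.1. Process assumptions

**Assumption 3.1.** *There is a finite $M$ with $0\le s\le M$.*

**Assumption 3.2.** *For some integer $m\ge1$,*

$$\gamma=\inf_{x\in E}\sum_{k=1}^m\int_E P^{k-1}(x,\mathrm dy)P(y,\Delta)s(y,\Delta)>0.$$

**Assumption 3.3.** *A constant $\delta>0$ is given with $\mu\ge\delta$ on $E$.*

The first two assumptions give $P^m(x,E)\le1-\gamma/M$ for all $x\in E$. Hence there are $C<\infty$ and $\rho\in(0,1)$ such that

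$$P^t(x,E)\le C\rho^t,\qquad x\in E,\ t\ge0.\tag{4}$$

By (1), $\mu$ is bounded, so it belongs to

$$\mathcal B_\delta=\{\nu\in\mathcal B:\nu\ge\delta\text{ on }E\}.$$

The following standard facts say that these functions give valid simulations; compare Meester (2018), Section 3.

**Lemma 3.1.** *Let $\nu\in\mathcal B_\delta$ and $x\in E$. Then $\zeta_\nu(x)>0$, $\mathrm P_{x,\nu}[\tau<\infty]=1$, and*

$$\mathrm E_{x,\nu}[L_t;\,t<\tau]=P^t(x,E),\qquad \mathrm E_{x,\nu}[Y]=\mu(x).\tag{5}$$

*Proof.* Since $\nu\ge(\delta/\|\mu\|)\mu$ and $\delta\le\|\mu\|$, we have $\zeta_\nu\ge(\delta/\|\mu\|)(\bar s+P\mu)>0$ on $E$.

Put $b=M+\|\nu\|$, so that $\zeta_\nu\le b$. By (2), $Q_\nu(x,\cdot)\ge(\delta/b)P(x,\cdot)$ on $E$ and $Q_\nu(x,\Delta)\ge P(x,\Delta)s(x,\Delta)/b$. Thus $\mathrm P_{x,\nu}[\tau\le m]\ge(\delta/b)^{m-1}\gamma/b$ for every $x$, and $\tau$ is almost surely finite.

Multiplying $Q_\nu$ by the ratio in (3) restores $P$, except on transitions into $\Delta$ with zero score. This gives the first equality in (5), and also

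$$\mathrm E_{x,\nu}[s(X_t,X_{t+1})L_{t+1};\,t<\tau]=P^t\bar s(x).$$

Summing over $t$ gives the second.

### 3.2. Estimation method

Fix a design $D=\{x_1,\dots,x_d\}\subset E$. One round of simulation runs $r$ independent histories from each $x_i$ under $Q_\nu$. Let $\bar Y_i$ be the average weighted score from $x_i$, and put

$$\bar{\boldsymbol Y}=(\bar Y_1,\dots,\bar Y_d),\qquad \boldsymbol\mu_D=(\mu(x_1),\dots,\mu(x_d)).$$

We use $\mathbb P_\nu$ and $\mathbb E_\nu$ for such a round, and write $|\boldsymbol y|=\sum_i|y_i|$.

**Assumption 3.4.**

(a) *Every iteration uses the same $D$ and $r$, and returns the estimate $F(\bar{\boldsymbol Y})$, where $F:[0,\infty)^d\to\mathcal B$ is a fixed map.*

(b) *$F$ takes values in $\mathcal B_\delta$.*

(c) *$F$ is continuous for the norm $\|\cdot\|$.*

(d) *For each $\epsilon>0$ there is an $r_1$ such that, for all $r\ge r_1$ and $\nu\in\mathcal B_\delta$,*

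$$\mathbb E_\nu\|F(\bar{\boldsymbol Y})-\mu\|^2\le\epsilon\|v_\nu\|.$$

This is Assumption 3.5 of Baggerly *et al.* (2000), with $F(\boldsymbol y)$ written for their $\hat\mu(\cdot\,;\boldsymbol y)$ and with (d) required only of AZV kernels. Their remaining assumption, a linear model for $\mu$, serves to construct $F$ and is not needed in the proof.

## 4. Main theorem

The learning algorithm starts from any $\hat\mu^{(0)}$ for which the first round of simulation is well defined. For $n=1,2,\dots$ it does the following.

1. Run a fresh round of simulation with $\nu=\hat\mu^{(n-1)}$, obtaining averages $\bar{\boldsymbol Y}^{(n)}$.
2. Set $\hat\mu^{(n)}=F(\bar{\boldsymbol Y}^{(n)})$.

**Theorem.** *Suppose that Assumptions 3.1–3.4 hold. For every $\theta>0$ there is an $r_0$, not depending on $\hat\mu^{(0)}$, such that for all $r\ge r_0$,*

$$\mathrm e^{\theta n}\|\hat\mu^{(n)}-\mu\|\longrightarrow0\quad\text{almost surely as }n\to\infty.$$

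The theorem of Baggerly *et al.* (2000) asserts this for some $\theta>0$.

### 4.1. Two results on AZV chains

The first lemma applies the cancellation behind the zero-variance property of $Q_\mu$ to an arbitrary $\nu$. The resulting sum of residuals resembles those used with sequential control variates (Halton (1962), Munos (2006)). The bound on $L_t$ in the proof is a pathwise version of an operator inequality in Lemma 4.1 of Baggerly *et al.* (2000).

For $u\ge0$ define

$$a_t(u)=\big\{4C\delta^{-1}(\|\mu\|+u)\,\rho^t(1+2u/\delta)^t\big\}^{1/2},$$

which increases with $u$.

**Lemma 4.1.** *Let $\nu\in\mathcal B_\delta$, $u=\|\nu-\mu\|$ and $x\in E$. Then $Y=\nu(x)+\sum_{t\ge0}Z_t$ almost surely under $\mathrm P_{x,\nu}$, for random variables $Z_t$ satisfying*

$$\mathrm E_{x,\nu}|Z_t|\le2Cu\rho^t,\qquad(\mathrm E_{x,\nu}Z_t^2)^{1/2}\le u\,a_t(u).\tag{6}$$

*Proof.* Put $Z_t=L_t(\zeta_\nu-\nu)(X_t)$ for $t<\tau$, and $Z_t=0$ otherwise. Then (3) reads

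$$s(X_t,X_{t+1})L_{t+1}+L_{t+1}\nu(X_{t+1})=L_t\nu(X_t)+Z_t,\qquad t<\tau.\tag{7}$$

Summing over $t<\tau$ and using $\nu(\Delta)=0$ gives the series for $Y$.

Since $\zeta_\nu-\nu=P(\nu-\mu)-(\nu-\mu)$, we have $|Z_t|\le2uL_t$ for $t<\tau$. The first bound in (6) follows from (4) and (5).

Because $s\ge0$ and $\nu\ge\delta$ on $E$, (7) also gives $L_{t+1}\nu(X_{t+1})\le(1+2u/\delta)L_t\nu(X_t)$. By induction,

$$\delta L_t\le L_t\nu(X_t)\le(\|\mu\|+u)(1+2u/\delta)^t,\qquad t<\tau.$$

Apply this to one factor $L_t$ in $\mathrm E_{x,\nu}Z_t^2\le4u^2\,\mathrm E_{x,\nu}[L_t^2;\,t<\tau]$, and apply (4) and (5) to the other. This proves the second bound.

**Lemma 4.2.**

(i) *There are $\eta>0$ and $K<\infty$ such that $\|v_\nu\|\le K\|\nu-\mu\|^2$ for all $\nu\in\mathcal B_\delta$ with $\|\nu-\mu\|\le\eta$.*

(ii) *For each $H<\infty$, $\mathbb E_\nu|\bar{\boldsymbol Y}-\boldsymbol\mu_D|\to0$ as $r\to\infty$, uniformly over $\nu\in\mathcal B_\delta$ with $\|\nu-\mu\|\le H$.*

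*Proof.* (i) Choose $\eta>0$ with $\rho(1+2\eta/\delta)<1$, so that $K=(\sum_ta_t(\eta))^2$ is finite. By Minkowski's inequality and (6),

$$v_\nu(x)\le\mathrm E_{x,\nu}[(Y-\nu(x))^2]\le K\|\nu-\mu\|^2.$$

(ii) Let $\bar Z_t$ be the average of $Z_t$ over the $r$ histories from $x_i$. The series in Lemma 4.1 converges in $L^1$, so (5) gives

$$\bar Y_i-\mu(x_i)=\sum_{t\ge0}(\bar Z_t-\mathbb E_\nu\bar Z_t).$$

The absolute mean of the $t$th term is at most $2\mathrm E_{x_i,\nu}|Z_t|$. It is also at most the standard deviation of $\bar Z_t$. By (6),

$$\mathbb E_\nu|\bar Y_i-\mu(x_i)|\le H\sum_{t\ge0}\min\{4C\rho^t,\ a_t(H)/\sqrt r\}.$$

The right side does not involve $\nu$ or $i$, and it tends to zero by dominated convergence.

### 4.2. Proof of the main theorem

First note that $F(\boldsymbol\mu_D)=\mu$. Indeed, $v_\mu=0$ by Lemma 4.2(i), so $\bar{\boldsymbol Y}=\boldsymbol\mu_D$ almost surely under $\mathbb P_\mu$, and Assumption 3.4(d) forces $\|F(\boldsymbol\mu_D)-\mu\|=0$.

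Fix $c$ with $0<c<\mathrm e^{-2\theta}$, and take $\eta$ and $K$ from Lemma 4.2. By continuity of $F$,

$$A=\max\{\|F(\boldsymbol y)-\mu\|^2:\boldsymbol y\in[0,\infty)^d,\ |\boldsymbol y|\le2|\boldsymbol\mu_D|/c\}$$

is finite. Choose $H\ge\eta$ with $A\le cH^2/2$, and define

$$V(\nu)=\min\{\|\nu-\mu\|^2,\ H^2\}.$$

None of these choices depends on $r$. We claim that there is an $r_0$ such that

$$\mathbb E_\nu V(F(\bar{\boldsymbol Y}))\le c\,V(\nu)\qquad\text{for all }\nu\in\mathcal B_\delta,\ r\ge r_0.\tag{8}$$

*Case 1: $\|\nu-\mu\|\le\eta$.* Take $r_1$ from Assumption 3.4(d) with $\epsilon=c/K$. For $r\ge r_1$, Lemma 4.2(i) gives

$$\mathbb E_\nu V(F(\bar{\boldsymbol Y}))\le(c/K)\|v_\nu\|\le c\,V(\nu).$$

*Case 2: $\eta<\|\nu-\mu\|\le H$.* By continuity at $\boldsymbol\mu_D$, there is an $\alpha>0$ such that $\|F(\boldsymbol y)-\mu\|^2\le c\eta^2/2$ whenever $|\boldsymbol y-\boldsymbol\mu_D|\le\alpha$. By Markov's inequality and Lemma 4.2(ii), there is an $r_2$, independent of $\nu$, such that for $r\ge r_2$,

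$$\mathbb E_\nu V(F(\bar{\boldsymbol Y}))\le\frac{c\eta^2}2+\frac{H^2}{\alpha}\,\mathbb E_\nu|\bar{\boldsymbol Y}-\boldsymbol\mu_D|\le c\eta^2\le c\,V(\nu).$$

*Case 3: $\|\nu-\mu\|>H$.* The averages are non-negative and unbiased, so $\mathbb E_\nu|\bar{\boldsymbol Y}|=|\boldsymbol\mu_D|$. Markov's inequality gives $\mathbb P_\nu[|\bar{\boldsymbol Y}|>2|\boldsymbol\mu_D|/c]\le c/2$. Hence, for every $r$,

$$\mathbb E_\nu V(F(\bar{\boldsymbol Y}))\le A+cH^2/2\le cH^2=c\,V(\nu).$$

This proves (8) with $r_0=\max\{r_1,r_2\}$.

Now let $r\ge r_0$. Since $\hat\mu^{(n)}\in\mathcal B_\delta$ for $n\ge1$, conditioning on the preceding iterate and applying (8) repeatedly gives $\mathbb EV(\hat\mu^{(n)})\le H^2c^{n-1}$. Therefore

$$\mathbb E\sum_{n\ge1}\mathrm e^{2\theta n}V(\hat\mu^{(n)})<\infty,$$

and so $\mathrm e^{2\theta n}V(\hat\mu^{(n)})\to0$ almost surely. In particular, $V(\hat\mu^{(n)})$ is eventually below $H^2$, and it then equals $\|\hat\mu^{(n)}-\mu\|^2$. The theorem follows.

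## 5. An example

A chain with one transient state shows why (8) needs a truncation, and why the level cannot be low. The example is not used in the proof.

Let $E=D=\{x\}$, $P(x,x)=P(x,\Delta)=\frac12$, $s(x,x)=0$ and $s(x,\Delta)=1$, so that $\mu=1$. Take $\delta=\frac13$ and $F(y)=\max\{y,\frac13\}$. All the assumptions hold, the last because $|F(y)-1|\le|y-1|$. Under $Q_\nu$ the chain dies with probability $1/(1+\nu)$ at each step, and

$$Y=\nu\Big(\frac{1+\nu}{2\nu}\Big)^{\tau}.$$

For $\nu=\frac13$ we have $Y=2^\tau/3$ and $\mathrm P_{x,\nu}[\tau=k]=3\cdot4^{-k}$. Thus $Y$ has infinite variance, and the untruncated squared error of the next estimate has infinite mean for every $r$.

For $\nu\ge3$ we have $Y\le\nu(2/3)^\tau$ and $\mathrm P_{x,\nu}[\tau\le\sqrt\nu]\le\sqrt\nu/(1+\nu)$. Hence $Y\to0$ in probability as $\nu\to\infty$. For any fixed $r$, the next estimate then has error $\frac23$ with probability tending to one. So if $H\le\frac23$, (8) fails for every $c<1$ and every $r$.

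## 6. Concluding remarks

The example explains why earlier proofs use two iterations: a single iteration need not reach a small neighborhood of $\mu$ with probability bounded away from zero. Inequality (8) asks less of a very poor estimate. The next error need only be small compared with $H$, with high probability. For that, Markov's inequality and continuity of $F$ suffice, used as in equation (42) of Baggerly *et al.* (2000).

The proof also gives a bound at each iteration. With $c$, $H$ and $r\ge r_0$ as in Section 4.2, Markov's inequality yields

$$\mathbb P[\|\hat\mu^{(n)}-\mu\|\ge\epsilon]\le(H/\epsilon)^2c^{n-1},\qquad0<\epsilon\le H,\ n\ge1,$$

uniformly in the starting value.
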